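\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{Linear systems with integrally convex solution sets:
forbidden submatrices, decomposition, and recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hoffman--Kruskal theorem identifies the matrices whose polyhedra are
integral for all integer right-hand sides. We prove its counterpart for
integral convexity. For a matrix $A$ whose rows are scaled to primitive
integer vectors,
\[
\begin{aligned}
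&\{x\in\Z^n : Ax\le b\}\text{ is integrally convex for every }b\\
&\;\Longleftrightarrow\;
A\text{ is totally equimodular and has no forbidden submatrix},
\end{aligned}
\]
where the forbidden matrices arise from one explicit $4\times4$ matrix by
negating some, but not all, of its rows.

We also determine the structure of these matrices. They are assembled by
$1$- and $2$-sums from unit two-variable-per-inequality (UTVPI) matrices,
certain matrices that are totally unimodular apart from at most two columns,
and submatrices of staircase sign matrices and of three sporadic matrices.
As a result, the class can be recognized in polynomial time, and integer
feasibility over it can be decided in polynomial time. For two-sided systems
$\ell\le Ax\le u$, integral convexity for all bounds is further equivalent to
closedness under a rounded midpoint map, which need not act coordinatewise.
\end{abstract}

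\begin{keyword}
integral convexity \sep UTVPI system \sep total unimodularity \sep
total equimodularity \sep midpoint operation \sep decomposition
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A set of integer points is integrally convex if every point of its convex
hull is a convex combination of neighboring points of the set. This notion
goes back to Favati and Tardella~\cite{FT90} and is a common framework for
discrete convex analysis. It covers $\mathrm L^\natural$- and
$\mathrm M^\natural$-convex sets, and it guarantees that a point is optimal
for a linear objective whenever no step in $\{0,\pm1\}^n$ improves it;
see~\cite{MT23}.

Two familiar families of constraint matrices always produce integrally convex
sets, for different reasons. For a totally unimodular (TU) matrix and an
integer right-hand side, the polyhedron meets every unit cube in an integral
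polytope~\cite{HK56}. A unit two-variable-per-inequality (UTVPI) matrix has
entries $0,\pm1$ and at most two nonzeros in each row. Its polyhedra may be
fractional, but their integer points are closed under the directed midpoint
operation~\cite{TT21,KMYY26}.

Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY26} proved that the
UTVPI-representable sets are the integrally convex sets that are determined
by their two-coordinate projections. They also showed that, in dimension at
least three, no family of operations characterizes integral convexity itself,
because integral convexity is lost under intersection. These two results
suggest dropping the condition on projections while retaining intersections.
Which coefficient vectors can be combined, with arbitrary right-hand sides,
without ever leaving the integrally convex sets? We answer this question
completely. The answer shows that, apart from one explicit family and a few
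small exceptions, TU and UTVPI matrices account for the phenomenon.

\subsection*{Main results}

For a rational $m\times n$ matrix $A$ and a vector $b$, let
\[
S(A,b)=\{x\in\Z^n : Ax\le b\}.
\]
We call $A$ \emph{integrally convex} if $S(A,b)$ is integrally convex for
every $b$, where the empty set counts as integrally convex. Zero rows and
positive row scalings are irrelevant, so we assume that the rows of $A$ are
primitive integer vectors. Our results fall into four parts, of which (a) is
the central one.

\medskip
\noindent(a): A Hoffman--Kruskal theorem for integral convexity.
A matrix is \emph{totally equimodular} if, for each linearly independent set
of its rows, all nonzero maximal minors have the same absolute
value~\cite{CGR21}. Two matrices are \emph{equivalent} if they differ by
permuting rows, permuting columns, and negating columns. Let
\[
Q=\begin{pmatrix}
-1&1&1&1\\
1&-1&1&1\\
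1&1&-1&1\\
-1&-1&-1&-1
\end{pmatrix}.
\]
A matrix is \emph{forbidden} if it is equivalent to $Q$ with one, two, or
three rows negated. Theorem~\ref{thm:main} states that $A$ is integrally
convex if and only if it is totally equimodular and has no forbidden
submatrix. The directions of the inequalities matter here: $Q$ itself is
integrally convex.

\medskip
\noindent(b): Decomposition.
The same theorem describes all integrally convex matrices. They are glued
together, along at most one variable at a time, from basic pieces. Each basic
piece is a UTVPI matrix, or becomes TU after at most two columns are deleted,
or is a submatrix of a staircase sign matrix or of one of three sporadic
matrices. The exact list is given in Definitions~\ref{def:tame}
and~\ref{def:basic}.

\medskip
\noindent(c): Two-sided systems and midpoint maps.
The sets $\{x\in\Z^n:\ell\le Ax\le u\}$ are all integrally convex if and only
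if they are all closed under one map that rounds the midpoint of two integer
vectors (Corollary~\ref{cor:two-sided}). Unlike the directed midpoint, this
map need not act coordinatewise. We also give equivalent conditions in terms
of signings and of sign-compatible sums.

\medskip
\noindent(d): Algorithms.
Integrally convex matrices can be recognized in polynomial time. For such a
matrix, one can also find a point of $S(A,b)$, or show that there is none, in
polynomial time (Theorems~\ref{thm:recognition} and~\ref{thm:feasibility}).
Linear optimization is NP-hard on this class, since UTVPI systems express the
stable set problem.

\subsection*{Related work}

Integral convexity is surveyed in~\cite{MT23}. In dimension two it coincides
with UTVPI-representability~\cite{MMTT19}. The directed midpoint was
introduced by Tamura and Tsurumi~\cite{TT21}. Kimura and Nakayama~\cite{KN22}
proved that UTVPI systems form a maximal class for a different property,
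neighborhood persistency. We know of no earlier characterization of
integrally convex matrices.

Chervet, Grappe, and Robert~\cite{CGR21} introduced totally equimodular
matrices and proved that they are the matrices all of whose polyhedra are
box-totally dual integral. Their results imply that $S(A,b)$ is integrally
convex if $A$ is totally equimodular \emph{and the polyhedron is integral}.
Our concern is the fractional case. There the conclusion can fail, as the
forbidden matrices are totally equimodular.

Chervet, Grappe, and Vall\'ee~\cite{CGV25} decomposed the totally equimodular
matrices of full row rank, and Grappe and Vall\'ee~\cite{GV26} gave a
recognition algorithm in that case. Further characterizations of total
equimodularity appear in~\cite{TEgraph,TEminor}. The two configurations that
we study, minimally non-TU submatrices and rows with a common support,
correspond to the te-laces and te-interlaces of~\cite{CGV25}. We need to
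handle matrices of arbitrary rank, and we prove all the facts about total
equimodularity that we use. Our splits are versions of the classical $1$- and
$2$-sums, and the use of shortest paths to find separations is a standard
technique of matroid decomposition~\cite{Sey80,Tru92}.

\subsection*{Organization of the paper}

Section~\ref{sec:preliminaries} restates integral convexity as a signing
condition. Section~\ref{sec:structure} introduces splits and analyzes the
matrices that have none. Section~\ref{sec:characterizations} proves the
characterizations in (a)--(c), and Section~\ref{sec:algorithms} gives the
algorithms. The appendix verifies the three sporadic matrices.

\section{Preliminaries}
\label{sec:preliminaries}

This section collects the classical results that we use and introduces marked
matrices. The column set of a matrix is denoted by $V$, and $e_j$ is the $j$th
unit vector. We regard a row $a$ as the linear form $a(x)=\sum_j a_jx_j$. It
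\emph{meets} a set of columns if it has a nonzero entry there. The submatrix
with rows $R$ and columns $J$ is $A[R,J]$. Vectors defined on a subset of $V$
are extended by zeros.

\subsection{Integral convexity and total unimodularity}

For $x\in\R^V$, let $N(x)=\{z\in\Z^V:\|z-x\|_\infty<1\}$. A set
$S\subseteq\Z^V$ is \emph{integrally convex} if $x\in\conv(S\cap N(x))$ for
all $x\in\conv(S)$.

\begin{lemma}[{\cite[Theorem~2.1]{MT23}}]
\label{lem:midpoint}
A set $S\subseteq\Z^V$ is integrally convex if and only if
$x\in\conv(S\cap N(x))$ whenever $x$ is the midpoint of two points of $S$.
\end{lemma}

\begin{lemma}[Ghouila-Houri~\cite{GH62}]
\label{lem:GH}
If $A$ is TU and $O\subseteq V$, then some $s\in\{0,\pm1\}^V$ with support $O$
satisfies $\|As\|_\infty\le1$.
\end{lemma}

An \emph{obstruction} of a $0,\pm1$ matrix $A$ is a pair $(R,J)$ such that
$A[R,J]$ is not TU but all its proper submatrices are.

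\begin{lemma}[{Camion and Gomory; see \cite{Cam65} and \cite[Chapter~6]{Cor01}}]
\label{lem:Camion}
If $(R,J)$ is an obstruction, then $M=A[R,J]$ is square with determinant
$\pm2$. Each row and each column of $M$ has an even number of nonzeros, and
every entry of $M^{-1}$ is $\pm\frac12$.
\end{lemma}

For a given obstruction and $r\in R$, we write $g_r$ for the corresponding
column of $2M^{-1}$. These vectors form a basis of $\R^J$, and
\begin{equation}
\label{eq:gr}
g_r\in\{\pm1\}^J,\qquad r(g_r)=2,\qquad r'(g_r)=0\quad(r'\in R\setminus\{r\}).
\end{equation}
For an integer form $u$, the parity of $u(g_r)$ is independent of $r$.
Moreover, since the cofactors of $M$ are odd, the only nonempty set of rows of
$M$ that sums to zero modulo $2$ is $R$.

\subsection{Marked matrices}

A \emph{marked matrix} is an integer matrix in which some rows are declared
marked. Its \emph{marked forms} are the marked rows and the coordinates $x_j$.
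A marked row will stand for a variable shared with another system. An ordinary
matrix is a marked matrix with no marked rows.

For $d\in\Z^V$, let $\Sigma(d)$ be the set of all $s\in\Z^V$ such that
\[
\begin{aligned}
s&\equiv d\pmod 2,\\
|\beta(s)|&\le1 &&\text{for every marked form }\beta,\\
a(s)&\le|a(d)| &&\text{for every row }a.
\end{aligned}
\]

\begin{lemma}
\label{lem:signing}
An ordinary matrix $A$ is integrally convex if and only if
$0\in\conv\Sigma(d)$ for every $d\in\Z^V$.
\end{lemma}

\begin{proof}
Let $x,x'\in\Z^V$. The least $b$ with $x,x'\in S(A,b)$ is the componentwise
maximum of $Ax$ and $Ax'$. For this $b$, the map $s\mapsto(x+x'+s)/2$ is a
bijection from $\Sigma(x'-x)$ onto $S(A,b)\cap N((x+x')/2)$. Now apply
Lemma~\ref{lem:midpoint}.
\end{proof}

Accordingly, we call a marked matrix \emph{integrally convex} if every
$\Sigma(d)$ carries a probability distribution with mean zero. A sufficient
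condition is that every $\Sigma(d)$ contains both $s$ and $-s$ for some $s$.

A nonzero vector is \emph{elementary} if the rows and coordinates vanishing at
it have rank $|V|-1$. A marked matrix is \emph{equimodular} if each elementary
vector has a nonzero multiple at which all marked forms take values in
$\{0,\pm1\}$. In that case, if one coordinate of an elementary vector is
$\pm1$, then all marked forms take values in $\{0,\pm1\}$ at that vector.

\begin{lemma}
\label{lem:equimodular}
The following statements hold.
\begin{enumerate}
\item[\textup{(i)}] Integral convexity and equimodularity are each inherited by
submatrices and by equivalent matrices.
\item[\textup{(ii)}] Every integrally convex marked matrix is equimodular.
\item[\textup{(iii)}] An ordinary matrix is equimodular in the above sense if
and only if it is totally equimodular.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), invariance under equivalence is clear. Deleting a row can only
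enlarge $\Sigma(d)$, and deleting column $j$ amounts to taking $d_j=0$.
Elementary vectors of a submatrix remain elementary when extended by zeros.

For (ii), let $g$ be a primitive integer elementary vector, and take a
mean-zero distribution on $\Sigma(g)$. A row vanishing at $g$ is nonpositive on
$\Sigma(g)$, so it vanishes at every $s$ of positive probability. Coordinates
vanishing at $g$ also vanish at $s$. Thus $s$ is a multiple of $g$, and it is
nonzero because $s\equiv g\pmod 2$. This is the required multiple.

For (iii), an elementary vector with support $J$ spans the kernel of $A[R,J]$
for some $|J|-1$ independent rows $R$. By Cramer's rule, its entries are
proportional to maximal minors of these rows, up to sign. This proves the
if-direction. Conversely, let $R$ be independent, and let $J,J'$ be column
bases of $A[R,V]$ that differ by one exchange. The kernel of $A[R,J\cup J']$ is
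spanned by an elementary vector with $\pm\det A[R,J]$ and $\pm\det A[R,J']$
among its entries. These therefore have the same absolute value. Any two bases
are connected by exchanges.
\end{proof}

A marked matrix is \emph{reduced} if its entries are $0,\pm1$ and every row has
at least two nonzeros. Deleting the rows $\pm x_j$ changes neither $\Sigma(d)$
nor the elementary vectors.

\section{Splits and the structure of indecomposable matrices}
\label{sec:structure}

We first show how our two properties behave when a matrix is split into
smaller ones. We then prove that an equimodular matrix without a split either
is close to a TU or UTVPI matrix or has no zero entry. Finally, we classify
the latter matrices in the absence of forbidden submatrices. All marked
matrices in this section are reduced.

\subsection{Splits}

\begin{definition}[Split]
A \emph{split} of $A$ is a partition of $V$ into nonempty sets $V_1,V_2$ of one
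of the following types:
\begin{enumerate}
\item[\textup{(S1)}] no row meets both $V_1$ and $V_2$;
\item[\textup{(S2)}] $|V_2|\ge2$, some row meets both sets, and all such rows
have the same restriction $y$ to $V_2$, up to sign.
\end{enumerate}
A matrix without a split is \emph{indecomposable}.
\end{definition}

A split has two \emph{parts} $A_1$ and $A_2$. In type (S1), they are the two
diagonal blocks. In type (S2), the part $A_1$ has the columns $V_1$ and a new
variable $t$. Its rows are the rows of $A$ meeting $V_1$, with $t$ substituted
for $y$. The part $A_2$ has the columns $V_2$ and the remaining rows of $A$.
Unless $\pm y$ is a coordinate, we add $y$ to $A_2$ as a marked row. Old marks
are retained.

Both parts are reduced and have fewer columns than $A$. Splitting repeatedly,
in any order, produces indecomposable matrices, which we call the
\emph{pieces} of $A$. By induction, there are at most $\max\{1,2|V|-2\}$ of
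them.

\begin{lemma}
\label{lem:split}
The parts of a split have the following properties.
\begin{enumerate}
\item[\textup{(i)}] The unmarked rows of each part form a matrix equivalent to
a submatrix of the unmarked rows of $A$.
\item[\textup{(ii)}] If $A$ is equimodular, then so are both parts.
\item[\textup{(iii)}] If both parts are integrally convex, then so is $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Type (S1) is immediate, so consider type (S2). If $y_j\ne0$, then $A_1$ is
equivalent, with its marks, to a submatrix of $A$ on $V_1\cup\{j\}$. This gives
(i) and (ii) for $A_1$. Statement (i) is clear for $A_2$.

Let $g$ be elementary for $A_2$. Choose a row $a$ meeting both sets and a column
$i\in V_1$ with $a_i\ne0$. Extend $g$ to the vector $\hat g$ on $V_2\cup\{i\}$
with $a(\hat g)=0$, so that $\hat g_i=\pm y(g)$. Then $\hat g$ is elementary for
$A$; if $y(g)=0$, the equations $a=0$ and $x_i=0$ take the place of $y=0$. Hence
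$A_2$ is equimodular.

For (iii), let $d\in\Z^V$. Take mean-zero random vectors
$s^1\in\Sigma(d_{V_1},y(d))$ for $A_1$ and $s^2\in\Sigma(d_{V_2})$ for $A_2$. If
$y(d)$ is even, then $t(s^1)=y(s^2)=0$. If it is odd, then both are uniform on
$\{\pm1\}$. We may therefore couple the two vectors so that $t(s^1)=y(s^2)$.
The vector $(s^1_{V_1},s^2)$ then lies in $\Sigma(d)$ and has mean zero.
\end{proof}

\subsection{Indecomposable equimodular matrices}

\begin{definition}[Tame matrix]
\label{def:tame}
A reduced marked matrix is \emph{tame} if it is TU, or if each row $a$ that is
marked or has at least three nonzeros satisfies the following conditions:
\begin{enumerate}
\item[\textup{(T1)}] if $a$ has an odd number of nonzeros, then deleting any one
column in its support leaves a TU matrix;
\item[\textup{(T2)}] if $a$ has an even number of nonzeros, then $a$ is unmarked,
and deleting any two columns in its support leaves a TU matrix.
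\end{enumerate}
\end{definition}

TU matrices and unmarked reduced UTVPI matrices are tame. So is the matrix with
rows $x_1+x_2$, $x_1+x_3$, $x_2+x_3$, and $x_1+x_2+x_3$. Every tame matrix is an
unmarked UTVPI matrix or becomes TU after at most two columns are deleted.

\begin{proposition}
\label{prop:dichotomy}
An indecomposable equimodular marked matrix either is tame, or is an unmarked
$\pm1$ matrix in which no two columns are equal up to sign.
\end{proposition}

The proof takes four lemmas, in all of which $A$ is indecomposable and
equimodular. The last assertion of the first lemma is noted in~\cite{CGV25}.

\begin{lemma}
\label{lem:twins}
If $(R,J)$ is an obstruction, then every column of $A[R,V]$ is zero or equal, up
to sign, to a column of $A[R,J]$. In particular, two rows that contain a
$2\times2$ submatrix of determinant $\pm2$ have the same support.
\end{lemma}

\begin{proof}
Let $M=A[R,J]$, let $j\notin J$, and write $A[R,\{j\}]=Mw$. The vector $e_j-w$ is
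elementary, so $w\in\{0,\pm1\}^J$. Suppose that $w_i$ and $w_{i'}$ are nonzero
for some $i\ne i'$. For $r\in R$, consider
\[
g_r+(g_r)_i\,w_i\,(e_j-w).
\]
The coordinate $x_i$ and the rows in $R\setminus\{r\}$ vanish at this vector, so
it is elementary. Its $j$th coordinate is $\pm1$. Its $i'$th coordinate is even
and hence zero. Thus $(g_r)_iw_i=(g_r)_{i'}w_{i'}$ for all $r$, and two rows of
$M^{-1}$ are proportional. This is impossible, so $w$ has at most one nonzero.
\end{proof}

\begin{lemma}
\label{lem:dense}
If three linearly independent rows have the same support, then $A$ is an
unmarked $\pm1$ matrix in which no two columns are equal up to sign.
\end{lemma}

\begin{proof}
Let $J$ be that support, and let $D$ be the set of all rows with support $J$.
Partition $J$ into classes of columns that agree on $D$ up to sign. There are at
least three classes. If $i$ and $j$ lie in different classes, then $p_ip_j$
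takes both signs as $p$ ranges over $D$. By Lemma~\ref{lem:twins}, a row outside
$D$ therefore meets at most one class.

Let $G$ be the bipartite graph joining each row outside $D$ to the columns in
its support. Suppose that a path in $G$ joins different classes, and let
$c_0,r_1,c_1,\dots,r_k,c_k$ be a shortest one. It is induced, and its inner
columns lie outside $J$. Choose a column $c$ in a third class. No $r_h$ meets
$c$: for $h<k$ this would give a shorter path, and $r_k$ meets only one class.

Let $x$ be supported on $\{c,c_0,\dots,c_k\}$, with $x_{c_0}=1$ and
$r_1(x)=\dots=r_k(x)=0$. These equations determine $x_{c_k}=\pm1$. Choose
$p\in D$ with $p_{c_0}=p_{c_k}x_{c_k}$ and impose $p(x)=0$. The result is an
elementary vector with $x_c=\pm2$, a contradiction.

Fix a class, and let $V_2$ be the set of columns in the components of $G$ that
meet it. Only rows of $D$ meet both $V_2$ and its complement, and their
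restrictions to $V_2$ agree up to sign. Since there is no split, $|V_2|=1$. Thus
all classes are singletons, and no row outside $D$ meets $J$. As there is no
split of type (S1), we have $J=V$, and all rows belong to $D$.

Finally, for each row $p$ there are a row $q$ and columns $i,j$ with
$p_ip_j\ne q_iq_j$. The row $p$ takes the value $\pm2$ at the elementary vector
$q_je_i-q_ie_j$, so it is unmarked.
\end{proof}

\begin{lemma}
\label{lem:complete}
Suppose that no three linearly independent rows have the same support. Then, for
every obstruction $(R,J)$, the rows in $R$ vanish outside $J$.
\end{lemma}

\begin{proof}
For $i\in J$, let $J_i$ be the set of columns that agree with column $i$ on $R$
up to sign. After negating columns, we may assume that they agree exactly. Put
$y_i=\sum_{j\in J_i}x_j$. By Lemma~\ref{lem:twins}, it suffices to show that
each $J_i$ is a singleton.

No row $a$ has both a $+1$ and a $-1$ in $J_i$. Otherwise, take two rows
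$p,q\in R$ that meet column $i$. By Lemma~\ref{lem:twins}, the rows $a,p,q$ have
the same support. They are independent, since $p$ and $q$ are independent and
constant on $J_i$, whereas $a$ is not constant there.

In the rest of the proof, a \emph{form} is a row or a coordinate. Write each
form as
\[
a=\gamma(a)+\bar a,\qquad \gamma(a)=\sum_{i\in J}a_iy_i.
\]
Then $\bar a$ vanishes on the columns in $J$, and its coefficients are $0,\pm1$
by the preceding paragraph. For $r\in R$, we have $\bar r=0$. Consider the
bipartite graph joining each form $a$ to the columns in the support of $\bar a$.

Suppose that $1\in J$ and $|J_1|\ge2$, and let $K$ be the component containing
the form $x_1$. It contains all columns of $J_1\setminus\{1\}$. We claim that
$\gamma(a)\notin\R y_1$ for some form $a$ in $K$. If not, then $K$ contains no
form $x_i$ with $i\in J\setminus\{1\}$, and hence no column of such a $J_i$. Let
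$V_2$ consist of column $1$ and the columns of $K$. Rows in $K$ are supported on
$V_2$, and every other row $a$ restricts to $a_1y_1$ on $V_2$. This gives a
split, proving the claim.

Take a shortest path $x_1,c_1,r_1,\dots,c_k,r_k$ from the form $x_1$ to a form
$r_k$ with $\gamma(r_k)\notin\R y_1$. For $\eta\in\R^J$, impose
\[
\begin{gathered}
y_i(x)=\eta_i\quad(i\in J),\qquad r_1(x)=\dots=r_k(x)=0,\\
x_j=0\quad(j\notin J\cup\{c_1,\dots,c_k\}).
\end{gathered}
\]
Because the path is induced, we can solve in turn for $x_{c_k},\dots,x_{c_1}$ and
then for the coordinates in $J$, dividing only by $\pm1$. The unique solution
satisfies
\[
x_{c_1}=u(\eta),\qquad x_1=\eta_1-u(\eta),
\]
where $u$ is an integer form that is not a multiple of $\eta_1$.

For $\eta=g_r$, the rows in $R\setminus\{r\}$ also vanish at $x$, so $x$ is
elementary. It is integral and has $y_1(x)=\pm1$. Hence $x\in\{0,\pm1\}^V$, which
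forces $u(g_r)\in\{0,(g_r)_1\}$. The parity of $u(g_r)$ is independent of $r$,
and the $g_r$ form a basis. Thus $u=0$ or $u=\eta_1$, a contradiction.
\end{proof}

The next lemma explains the appearance of UTVPI systems. It shows that, away
from an obstruction, the rows are the edges of a signed graph.

\begin{lemma}
\label{lem:outside}
Under the hypothesis of Lemma~\ref{lem:complete}, let $(R,J)$ be an obstruction,
and let $a$ be a row meeting $V\setminus J$. Then $a$ is unmarked. Moreover,
either $a$ has exactly two nonzeros, or it has one nonzero outside $J$ and an odd
number inside $J$.
\end{lemma}

\begin{proof}
A \emph{terminal} is an integer form $y$ supported on $J$ with $y(g_r)=\pm1$ for
all $r\in R$. Its coefficient sum is odd, and \eqref{eq:gr} gives
\begin{equation}
\label{eq:terminal}
y=\tfrac12\sum_{r\in R}y(g_r)\,r.
\end{equation}
If a row $a$ has $a_j\ne0$ for some $j\notin J$, then $g_r-a(g_r)a_je_j$ is
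elementary, so $|a(g_r)|\le1$ for all $r$. By parity, the restriction of $a$ to
$J$ is zero or a terminal.

The \emph{nodes} are the terminals and the coordinates outside $J$, taken up to
sign. Every row meeting $V\setminus J$ is a signed sum of at least two distinct
nodes, of which at most one is a terminal. Call it an \emph{edge} if it has
exactly two nodes. We must prove that all these rows are unmarked edges.

Let $T$ be the set of terminal nodes. Let $W$ be the set of other nodes that lie
on a path of edges between two distinct terminal nodes. If
$L\subseteq W\cup T$ has at least two elements, then no single node separates $L$
from $T$ in the graph on $W\cup T$. By Menger's theorem, this graph has two
disjoint paths from $L$ to $T$. We take each to meet $L$ only in its first node
and $T$ only in its last node. A path may consist of one node.

\smallskip
\emph{Step 1: if a row $a$ meets $V\setminus J$ and has at least two nodes in
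$W\cup T$, then it is an unmarked edge.}

Let $L$ be the set of these nodes, and take two paths as above. If $a$ has a
terminal node, we may assume that this node is one of the paths, replacing a
path if necessary. Let $y,y'$ be the terminal ends of the paths. Extend $g_r$
along the paths so that their edges vanish, and set the remaining coordinates to
zero. The resulting vector $g$ is elementary. The only nodes of $a$ that are
nonzero at $g$ are the first nodes of the two paths, so
\[
a(g)=\sigma y(g_r)+\sigma'y'(g_r)
\]
with signs $\sigma,\sigma'$ independent of $r$. Since $y\ne\pm y'$, some $r$ gives
$a(g)=\pm2$. Thus $a$ is unmarked. If $a$ had a third node $x_j$, then
$g-a(g)a_je_j$ would be elementary and have coordinates of absolute values $1$
and $2$. Hence $a$ is an edge.

\smallskip
\emph{Step 2: every nonterminal node lies in $W$.}

Suppose that the set $Y$ of nonterminal nodes outside $W$ is nonempty. By Step~1,
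a row meeting $Y$ has at most one node in $W\cup T$, which we call its
\emph{anchor}. Let $K$ be a component of the bipartite incidence graph between
$Y$ and the rows meeting $Y$. The rows of $K$ have at least two different
anchors, since otherwise the columns of $K$ would be the set $V_1$ of a split.

Take a shortest path $r_0,c_1,r_1,\dots,c_k,r_k$ in $K$ between rows with
different anchors. It is induced, and its inner rows have no anchor. Extend it by
disjoint paths from the two anchors to $T$. We obtain a set $P$ of rows and a set
$Z\ni c_1$ of columns outside $J$ with the following property. When restricted to
$J\cup Z$, the rows in $P$ form a path between distinct terminals $y,y'$, with
inner nodes $Z$. Up to a scalar, only one combination of these restricted rows
vanishes on $Z$. It is a signed sum, which we may assume equals $y-y'$.

Let $R'=\{r\in R:y(g_r)=y'(g_r)\}$, a proper subset of $R$. By
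\eqref{eq:terminal}, $y+y'$ is a signed sum of the rows in $R'$, and $y-y'$ is a
signed sum of those in $R\setminus R'$. Consequently, the rows of
\[
M'=A[P\cup R',\,J\cup Z]
\]
are linearly independent but sum to zero modulo $2$. In particular, $M'$ is not
TU.

No proper nonempty set of rows of $M'$ sums to zero modulo $2$. Indeed, such a
set would contain all or none of $P$. It or its complement would then be a
nonempty subset of $R'$ with sum zero modulo $2$, which is impossible.

Now take an obstruction within $M'$. By Lemmas~\ref{lem:Camion}
and~\ref{lem:complete}, its rows vanish outside its columns and sum to zero modulo
$2$. It therefore uses all of $P$, and the rows in $P$ vanish outside $J\cup Z$.
They are thus edges, and $x_{c_1}\in W$. This contradiction proves Step~2.
Step~1 now applies to every row meeting $V\setminus J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
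By Lemma~\ref{lem:dense}, we may assume the hypothesis of
Lemma~\ref{lem:complete}. We may also assume that $A$ is not TU. Let $(R,J)$ be
any obstruction. By Lemma~\ref{lem:outside}, a row with an odd number of nonzeros
is supported on $J$. This gives (T1). A row with at least three nonzeros has at
most one outside $J$, which gives the deletion condition in (T2). Finally, a
marked row $a$ is supported on $J$. The values $a(g_r)$ lie in $\{0,\pm1\}$ and
are not all zero, so $a$ has an odd number of nonzeros.
\end{proof}

\subsection{Matrices without zero entries}

The \emph{staircase matrix} of order $n$ has the $2n$ rows
\[
\pm(x_1+\dots+x_i-x_{i+1}-\dots-x_n)\qquad(1\le i\le n).
\]
Let $H$ be the $4\times4$ Hadamard matrix with $-1$ on the diagonal and $+1$
elsewhere. The three \emph{sporadic matrices} are
\[
H_1=\begin{pmatrix}H\\-H\end{pmatrix},\qquad
H_2=\begin{pmatrix}H\\-\mathbf 1^{\top}\end{pmatrix},\qquad
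H_3=\begin{pmatrix}
-1&1&1&1&1\\
1&-1&1&1&1\\
1&1&-1&1&-1\\
-1&-1&-1&-1&1
\end{pmatrix}.
\]
Both $H_2$ and $H_3$ contain $Q$.

\begin{definition}[Basic matrix]
\label{def:basic}
A reduced marked matrix is \emph{basic} if it is tame, or if it is unmarked and,
apart from repeated rows, equivalent to a submatrix of a staircase or sporadic
matrix.
\end{definition}

The \emph{parity} of a vector in $\{\pm1\}^4$ is that of its number of negative
entries. Up to sign, the even vectors are the constant vector and three
\emph{balanced} vectors, whose entries sum to zero. The four odd vectors are
distinguished by the position of their \emph{exceptional} entry. Two nonparallel
vectors are orthogonal if their parities agree, and have inner product $\pm2$
otherwise.

\begin{proposition}
\label{prop:sign}
Let $A$ be an unmarked $\pm1$ matrix with no forbidden submatrix and no two
columns equal up to sign. Then $A$ is basic.
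\end{proposition}

\begin{proof}
Remove repeated rows. Say that a $4\times4$ submatrix has \emph{type $Q$} if three
of its columns are pairwise orthogonal and the fourth has the other parity.
Multiplying its rows by the entries of a $\pm1$ vector orthogonal to the three
columns makes these columns balanced, and makes the submatrix equivalent to $Q$.
Hence a submatrix of type $Q$ is forbidden unless the three columns are balanced.
We also use the fact that the rows of a $4\times3$ sign matrix with orthogonal
columns represent all four vectors of $\{\pm1\}^3$ up to sign.

\smallskip
\emph{Case 1: $A$ has a submatrix of type $Q$.}
Let $R$ be its rows and $C$ its three balanced columns. No column of $A$ is
constant on $R$, and at most two odd vectors occur on $R$ up to sign; otherwise
there is a forbidden submatrix. If $A$ has no other row, it is therefore
equivalent to $Q$ or $H_3$.

Let $q$ be another row. On $C$, it equals $p$ or $-p$ for some $p\in R$. Suppose
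first that it equals $p$. Choose a column $c$ in which $p$ and $q$ differ, and two
rows $r,r'\in R\setminus\{p\}$ that agree in $c$. On the rows $r,r',p,q$, one
column of $C$ is even, and the other two are odd with exceptional entries at $r$
and $r'$. The column $c$ is odd with its exceptional entry at $p$ or $q$. This is
a forbidden submatrix.

Thus $q=-p$ on $C$. On $(R\setminus\{p\})\cup\{q\}$, the columns in $C$ are odd and
pairwise orthogonal, so all columns are odd there. In other words, $q$ is minus
the entrywise product of the rows in $R\setminus\{p\}$.

Suppose that some column is odd on $R$ with its exceptional entry at $r''\ne p$,
and let $r,r'$ be the other two rows of $R\setminus\{p\}$. This column is constant
on $r,r',p,q$. On these rows, $C$ consists of two balanced columns and one odd
column, so we again have a forbidden submatrix. Hence every column that is odd on
$R$ has its exceptional entry at $p$. This determines $p$, and then $q$. It also
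leaves only four columns, and $A$ is equivalent to $H_2$.

\smallskip
\emph{Case 2: $A$ has no submatrix of type $Q$.}
The row sets of $H_1$ and of the staircase matrices are closed under negation. We
may therefore negate rows freely and keep one row from each opposite pair. The
hypotheses are now invariant under transposition, because $Q$ becomes symmetric
when its last row is negated.

Suppose that three columns $C$ are pairwise orthogonal on four rows $R$. A further
row $q$, suitably signed, would agree with some $p\in R$ on $C$ and differ from it
in a column $c$. This column has different parities on $R$ and on
$(R\setminus\{p\})\cup\{q\}$, giving a submatrix of type $Q$. So there are only four
rows, and all columns have the same parity. Up to row signs, $A$ is then
equivalent to a submatrix of $H$. By transposition, the same holds if three rows
are pairwise orthogonal on four columns.

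Assume that neither configuration occurs. Normalize the first row and the first
column to be positive. For each other row $p$, let $T_p\ne\emptyset$ be the set of
its negative positions. Together with the first row and column, each of the
following would produce an excluded configuration:
\begin{itemize}
\item two intersecting sets $T_p,T_q$, neither containing the other (three
orthogonal rows);
\item two disjoint sets contained in a third (three orthogonal columns);
\item three pairwise disjoint sets (three orthogonal columns).
\end{itemize}
The sets therefore form at most two chains, with disjoint unions. Order the
columns so that one chain consists of initial segments and the other of final
segments. Every row is then a staircase row.
\end{proof}

\section{Characterizations of integrally convex matrices}
\label{sec:characterizations}

We now state the main theorem and supply its remaining ingredient, the integral
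convexity of the basic matrices. We then specialize it to two-sided systems.

\subsection{Forbidden submatrices and decomposition}

\begin{theorem}[Characterization of integrally convex matrices]
\label{thm:main}
For a matrix $A$ with primitive integer rows, the following statements are
equivalent:
\begin{enumerate}
\item[\textup{(i)}] $S(A,b)$ is integrally convex for every $b$.
\item[\textup{(ii)}] $A$ is totally equimodular and has no forbidden submatrix.
\item[\textup{(iii)}] $A$ is a $0,\pm1$ matrix and, after the rows $\pm x_j$ are
deleted, all its pieces are basic.
\end{enumerate}
In \textup{(iii)}, the pieces may come from any sequence of splits.
\end{theorem}

\begin{lemma}
\label{lem:tame}
Every tame matrix is integrally convex.
\end{lemma}

\begin{proof}
We first observe that each row $a$ of an obstruction $(R,J)$ is unmarked and
supported on $J$. It has a positive even number of nonzeros in $J$. If its total
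number of nonzeros were odd, (T1) would place them all in $J$, which is absurd.
So the total is even, and $a$ is unmarked by (T2). If $a$ has two nonzeros, both
are in $J$. Otherwise, (T2) allows at most one outside $J$, and parity allows none.

Fix $d\in\Z^V$, and let $O$ be the set of its odd coordinates. Let $R_0$ be the set
of rows vanishing at $d$. Then $A[R_0,O]$ is TU, because an obstruction $(R,J)$ in
it would give $A[R,J]d_J=0$ with $d_J\ne0$. Extend $R_0$ to a maximal set $R_1$ of
rows for which $A[R_1,O]$ is TU. Lemma~\ref{lem:GH} provides $s\in\{0,\pm1\}^V$ with
support $O$ and $|a(s)|\le1$ for all $a\in R_1$. Since $a(s)\equiv a(d)\pmod2$,
these rows satisfy $|a(s)|\le|a(d)|$.

Let $a\notin R_1$. By maximality, $a$ belongs to an obstruction $(R,J)$ with
$R\setminus\{a\}\subseteq R_1$ and $J\subseteq O$. By the first paragraph, $a$ is
unmarked, and all rows in $R$ take even values at $s$ and $d$. The rows in
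$R\setminus\{a\}$ therefore vanish at $s$. Hence $s_J=\pm g_a$ and $|a(s)|=2$. As
$a(d)$ is even and nonzero, $|a(s)|\le|a(d)|$. Thus $s,-s\in\Sigma(d)$.
\end{proof}

\begin{lemma}
\label{lem:staircase}
The staircase matrices and the sporadic matrices are integrally convex.
\end{lemma}

\begin{proof}
The sporadic matrices are treated in the appendix. For a staircase matrix, put
$p_i=x_1+\dots+x_i$, so that the rows are $\pm a_i$ with $a_i=2p_i-p_n$. Moving the
first $i$ columns to the end and negating them permutes the rows and takes $a_i$ to
$-a_n$. Given $d$, we may thus assume that either no row vanishes at $d$, or
$p_n(d)=0$.

Let $s$ take the values $+1,-1,+1,\dots$ on the odd coordinates of $d$, in order,
and let it vanish elsewhere. Then $p_i(s)\in\{0,1\}$ has the parity of $p_i(d)$. If
$p_n(d)$ is odd, then $|a_i(s)|=1\le|a_i(d)|$. If it is even, then $a_i(d)$ is even
and $a_i(s)=2p_i(s)\in\{0,2\}$. In the latter case, $a_i(d)=0$ implies
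$p_n(d)=p_i(d)=0$ and hence $a_i(s)=0$. Therefore $s,-s\in\Sigma(d)$.
\end{proof}

\begin{lemma}
\label{lem:forbidden}
No forbidden matrix is integrally convex.
\end{lemma}

\begin{proof}
Multiply the rows of $Q$ by signs $\delta_1,\dots,\delta_4$ that are not all equal.
Take $d=(-1,-1,-1,2)$, for which $Qd=\mathbf1$. Let $q_i$ be the $i$th row of $Q$
with its last entry replaced by zero. The eight vectors in $\{\pm1\}^3\times\{0\}$
are the $\pm q_i$, and the $i$th inequality defining $\Sigma(d)$ excludes
$\delta_iq_i$. Thus $\Sigma(d)\subseteq\{-\delta_iq_i:1\le i\le4\}$. Up to a scalar,
the only linear relation among the $q_i$ is $\sum_iq_i=0$. Hence
$0\notin\conv\Sigma(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (i)~$\Rightarrow$~(ii) follows from Lemmas~\ref{lem:signing},
\ref{lem:equimodular}, and~\ref{lem:forbidden}.

Assume (ii). The nonzero entries of each row have the same absolute value, so $A$
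is a $0,\pm1$ matrix. By Lemmas~\ref{lem:equimodular}(iii) and~\ref{lem:split},
every piece is equimodular, and its unmarked rows contain no forbidden submatrix.
Propositions~\ref{prop:dichotomy} and~\ref{prop:sign} give (iii).

Assume (iii). The pieces are integrally convex by Lemmas~\ref{lem:tame},
\ref{lem:staircase}, and~\ref{lem:equimodular}(i). Repeated use of
Lemma~\ref{lem:split}(iii), followed by Lemma~\ref{lem:signing}, gives (i).
\end{proof}

\subsection{Two-sided systems and midpoint maps}

For vectors, absolute values and inequalities are understood componentwise. We say
that $g$ \emph{conforms} to $d$ if each entry of $(g,Ag)$ is zero or has the sign
of the corresponding entry of $(d,Ad)$.

\begin{corollary}[Two-sided systems]
\label{cor:two-sided}
Let $A$ have primitive integer rows, and let $\mathcal S$ be the family of all sets
$\{x\in\Z^n:\ell\le Ax\le u\}$. The following statements are equivalent:
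\begin{enumerate}
\item[\textup{(i)}] Every set in $\mathcal S$ is integrally convex.
\item[\textup{(ii)}] $A$ is totally equimodular and has no submatrix equivalent to
$Q$ up to row signs.
\item[\textup{(iii)}] For every $d\in\Z^n$, some $s\in\{0,\pm1\}^n$ satisfies
$s\equiv d\pmod2$ and $|As|\le|Ad|$.
\item[\textup{(iv)}] All sets in $\mathcal S$ are closed under one map
$\mu:\Z^n\times\Z^n\to\Z^n$ with $\mu(x,x')\in N((x+x')/2)$ for all $x,x'$.
\item[\textup{(v)}] Every $d\in\Z^n$ is a sum of vectors in $\{0,\pm1\}^n$ that
conform to $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the matrix obtained by stacking $A$ and $-A$. This
gives (i)~$\Leftrightarrow$~(ii). For this matrix, $\Sigma(d)$ is symmetric about
the origin, so its convex hull contains zero exactly when it is nonempty. This
gives (i)~$\Leftrightarrow$~(iii). The bijection in the proof of
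Lemma~\ref{lem:signing} gives (iii)~$\Leftrightarrow$~(iv).

Assume (iii). The vectors $(d+s)/2$ and $(d-s)/2$ conform to $d$, and they have
smaller maximum norm if $\|d\|_\infty\ge2$. Induction yields (v). Conversely,
assume (v), and choose an integer vector $s\equiv d\pmod2$ with $|As|\le|Ad|$ and
$\|s\|_1$ minimum. Suppose that $|s_j|\ge2$. Decompose $s$ as in (v), and take a
summand $g$ with $g_j\ne0$. Then $|A(s-2g)|\le|As|$ and $\|s-2g\|_1<\|s\|_1$, a
contradiction.
\end{proof}

Condition (iii) extends the Ghouila-Houri property of TU matrices. For UTVPI
matrices, the directed midpoint serves as $\mu$ in (iv)~\cite{KMYY26}. Condition
(v) says that the Graver basis~\cite{Gra75} of the lattice $\{(x,Ax):x\in\Z^n\}$
has all its $x$-components in $\{0,\pm1\}$.

\section{Recognition and integer feasibility}
\label{sec:algorithms}

We close by turning the decomposition into two algorithms. Running times are
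measured in the binary encoding length of the input.

\begin{theorem}[Recognition]
\label{thm:recognition}
One can decide in polynomial time whether a rational matrix is integrally convex.
\end{theorem}

\begin{proof}
Scale the nonzero rows by positive factors to primitive integer vectors, and
reject unless all entries are $0,\pm1$. Delete the rows $\pm x_j$.

Splits of type (S1) are found from connected components. To find one of type (S2),
try every row $a$ and every initial set $V_2$ of two columns. As long as some row
meets $V\setminus V_2$ and its restriction to $V_2$ is neither zero nor
$\pm a|_{V_2}$, add its support to $V_2$. If the process ends with $V_2\ne V$, it
has found a split. Conversely, let $(V_1^*,V_2^*)$ be a split of type (S2). If $a$
meets both sets and the initial columns lie in $V_2^*$, then the process never
leaves $V_2^*$. We can therefore compute the pieces in polynomial time.

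Accept if every piece is tame or satisfies the hypotheses of
Proposition~\ref{prop:sign}. This is correct by Theorem~\ref{thm:main} and its
proof. Tameness requires $O(n^2)$ tests of total unimodularity, each of which takes
polynomial time~\cite{Sey80}; see also \cite[Chapter~20]{Sch86}. Forbidden
submatrices are detected by enumeration.
\end{proof}

\begin{theorem}[Integer feasibility]
\label{thm:feasibility}
Given an integrally convex rational matrix $A$ and a rational vector $b$, one can
find a point of $S(A,b)$, or decide that there is none, in polynomial time.
\end{theorem}

\begin{proof}
Scale the rows as above and round $b$ down. We may add bounds $|x_j|\le U$, where
$U$ has polynomial encoding length~\cite[Chapter~17]{Sch86}. Treat the rows
$\pm x_j$ as bounds, and compute the pieces.

Each split of type (S2) identifies a marked form of one part with a marked form of
the other. Following these forms through later splits joins the pieces into a
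forest. The integer solutions of the system correspond to integer solutions of the
pieces that agree along the edges of this forest. Every marked form is a signed
sum of distinct original variables, so we may bound it by $nU$ in absolute value.

We first solve a single piece, with integer upper bounds on its rows and integer
interval bounds on its marked forms. For a UTVPI piece, use~\cite{JMSY94,LM05}. Any
other tame piece is TU apart from at most two columns. It suffices to require
integrality of those variables, and Lenstra's algorithm for mixed-integer programs
with a fixed number of integer variables applies~\cite{Len83}. The other variables
are then made integral by linear programming. A sporadic piece has at most five
variables, so Lenstra's algorithm applies directly. For a staircase piece, try both
$\varepsilon\in\{0,1\}$ and add an integer variable $\tau$ with
$\sum_jx_j=2\tau+\varepsilon$. Each row inequality becomes an integer bound on
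$x_1+\dots+x_i-\tau$. Apart from the column of $\tau$, this is a signed interval
matrix and hence TU, so the preceding method works again.

Next, the values of a marked form $\beta$ on the solutions of a piece form an
integer interval. Indeed, let $x,x'$ be solutions with $\beta(x')-\beta(x)\ge2$.
Since the piece is integrally convex, there is $s\in\Sigma(x'-x)$. Then
$(x+x'+s)/2$ is a solution whose $\beta$-value lies strictly between $\beta(x)$ and
$\beta(x')$.

Now process the forest from its leaves. For a leaf, find the interval of values of
its shared form by binary search, impose this interval on the neighboring piece,
and delete the leaf. Stop if a piece is infeasible. Otherwise, solve the last piece
of each tree and extend its solution in reverse order.
\end{proof}

\appendix

\section{Integral convexity of the sporadic matrices}

We complete the proof of Lemma~\ref{lem:staircase}. Let $A$ be $H_1$, $H_2$, or
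$H_3$. Fix an integer vector $d$, and let $O$ be the set of its odd coordinates.
Every row satisfies $a(d)\equiv|O|\pmod2$. For two rows $p$ and $q$, we also have
\begin{equation}
\label{eq:mod4}
\tfrac12\bigl(p(d)+q(d)\bigr)\equiv|\{j\in O:p_j=q_j\}|\pmod2.
\end{equation}
We show that $0\in\conv\Sigma(d)$ for each size of $O$. All vectors $s$ below lie in
$\{\pm1\}^O$ and are extended by zeros.

\begin{enumerate}
\item[(a)] If $|O|\le1$, then every such $s$ satisfies $|As|\le|Ad|$.

\item[(b)] Let $O=\{i,j\}$. By \eqref{eq:mod4}, the product $a_ia_j$ is the same for
all rows with $a(d)=0$. Hence some $s$ is orthogonal to all these rows. Every other
row satisfies $|a(s)|\le2\le|a(d)|$.

\item[(c)] Let $|O|=3$. Then $|a(s)|=1$ unless $s=\pm a|_O$. If some $s$ is parallel
to no restriction $a|_O$ of a row with $|a(d)|=1$, then $s,-s\in\Sigma(d)$. Otherwise
there is a set $R$ of four rows with $|a(d)|=1$ whose restrictions to $O$ are
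pairwise nonparallel. The columns of $A[R,O]$ are then orthogonal. Since
\[
\|Hd\|_2^2=4\|d\|_2^2\ge12,
\]
the rows in $R$ are not those of $H$ up to sign. In particular, $A\ne H_1$.

For $H_3$, the only orthogonal triple of columns is $O=\{1,2,3\}$. The four vectors
$-r|_O$ with $r\in R$ sum to zero, and each row in $R$ takes the value $1$ or $-3$ at
each of them. They therefore lie in $\Sigma(d)$.

For $H_2$, we may assume by symmetry that $O=\{1,2,3\}$. Then $R$ consists of the
rows of $Q$. Their sum is $2x_4$, so the even number $d_4$ is $0$ or $\pm2$. If
$d_4=0$, then $\|Qd\|_2^2\ge12$, a contradiction. Hence $Qd=\pm\mathbf1$ and
$d=\pm(-1,-1,-1,2)$. The remaining row $(1,1,1,-1)$ has absolute value $5$ at $d$, so
the same four vectors lie in $\Sigma(d)$.

\item[(d)] Let $|O|=4$. By \eqref{eq:mod4}, there is a parity $\pi$ such that
$a(d)\equiv0\pmod4$ exactly when $a|_O$ has parity $\pi$. The rows vanishing at $d$
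do not represent, up to sign, all four vectors of this parity. Otherwise they would
contain a Hadamard matrix on $O$. For $H_1$ and $H_2$ this would force $d=0$, and
$H_3$ has no four orthogonal columns.

Choose $s$ of parity $\pi$ that is parallel to none of their restrictions. Rows
vanishing at $d$ then vanish at $s$. The other rows of parity $\pi$ satisfy
$|a(s)|\le4\le|a(d)|$, and rows of the opposite parity satisfy
$|a(s)|=2\le|a(d)|$.

\item[(e)] If $|O|=5$, then $A=H_3$. For $s=(1,1,1,-1,1)$, we have
$H_3s=(1,1,-1,-1)$, and hence $s,-s\in\Sigma(d)$.
\end{enumerate}

\end{document}
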